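\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\title{Sharp reaction delay thresholds for the Cucker--Smale model\\
with hierarchical leadership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker--Smale model under hierarchical leadership when each agent
perceives with a delay not only its leaders but also its own velocity. For a
continuous non-increasing potential with divergent tail and arbitrary bounded
transmission delays, we prove exponential flocking for all initial data, in every
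dimension, if for each agent the reaction delay times the maximal total
communication rate is less than $3/2$. This constant cannot be increased. If the
delays are constant and each agent perceives its own position and velocity with
the same lag, then $3/2$ is replaced by $\pi/2$, and the resulting conditions are
necessary as well as sufficient. We also treat a finite signal speed (without
reaction delay) and a free-will leader with integrable acceleration (with bounded
delays).
\end{abstract}

\section{Introduction}

Animal groups, traffic flows and formations of robots are commonly described by
systems of agents that adjust their motion through pairwise interactions. In the
model of Cucker and Smale \cite{CS}, $N\ge2$ agents with positions $x_i\in\RR^d$
and velocities $v_i\in\RR^d$ obey
\begin{equation}\label{standard}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^N\psi(|x_i-x_j|)(v_j-v_i),\qquad i=1,\dots,N.
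\end{equation}
Throughout the paper the potential $\psi:[0,\infty)\to(0,\infty)$ is continuous and
non-increasing. The spread of the group is measured by
\[
X(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad V(t)=\max_{i,j}|v_i(t)-v_j(t)|.
\]

\begin{Definition}
A solution \emph{converges to consensus} if $X$ is bounded and $V(t)\to0$ as
$t\to\infty$. It \emph{flocks exponentially} if $V(t)=O(e^{-Bt})$ for some $B>0$;
this implies convergence to consensus.
\end{Definition}

All solutions of \eqref{standard} flock exponentially when $\psi$ has divergent tail,
\begin{equation}\label{tail}
\int_0^\infty\psi(r)\,dr=+\infty,
\end{equation}
see \cite{CS,HL}. For $\psi(r)=H(1+r^2)^{-\beta}$ this means $\beta\le1/2$.
Shen \cite{Shen} proposed a variant in which influence only travels down a
hierarchy (see also \cite{CD}).

\begin{Definition}
The \emph{leader set} $\LL(i)$ consists of the agents that act directly on agent
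$i$. The flock is an \emph{HL-flock} if $\LL(1)=\varnothing$ and
$\varnothing\ne\LL(i)\subseteq\{1,\dots,i-1\}$ for $i\ge2$. The \emph{maximal total
communication rate} of agent $i$ is $K_i=\psi(0)\,\#\LL(i)$.
\end{Definition}

Pignotti and Reche Vallejo \cite{PR} considered HL-flocks governed by
\begin{equation}\label{PRmodel}
\dot v_i(t)=\sum_{j\in\LL(i)}\psi(|x_j(t-\tau)-x_i(t-\tau)|)\,\big(v_j(t-\tau)-v_i(t)\big).
\end{equation}
Their main theorem states that \eqref{tail} implies exponential flocking for all
data and every constant $\tau$. They treated distributed delays in \cite{PR2}.
Transmission delays of any size were later handled for all-to-all interaction by
Rodriguez Cartabia \cite{RC}. For delayed models on other digraphs, under stronger
hypotheses, see \cite{DHK,CCP}.

In all these works an agent knows its own velocity instantly. If it needs time to
react, $v_i(t)$ must be replaced by $v_i(t-\sigma)$. The agent can then overshoot,
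the velocities need not stay in the convex hull of the data, and the a priori
bounds on which \cite{PR} rests are lost. The results on reaction delays that are
closest to ours concern all-to-all interaction and give sufficient smallness
conditions \cite{HM,H1,CHP}. In the recent paper of Continelli, Haskovec and
Pignotti \cite{CHP}, which allows distinct transmission and reaction delays, both
have to be small in terms of the initial data.

Our aim is to find how much reaction delay an HL-flock tolerates. We consider, for
$t>0$,
\begin{equation}\label{model}
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\sum_{j\in\LL(i)}a_{ij}(t)\,\big(v_j(t-\tau_{ij})-v_i(t-\sigma_i)\big),\qquad
a_{ij}(t)=\psi\big(|x_j(t-\tau_{ij})-x_i(t-\theta_{ij})|\big),
\end{aligned}
\end{equation}
with continuous initial data on $[-h,0]$, $h>0$. We call $\tau_{ij}$ a transmission
delay and $\sigma_i$ a reaction delay. All delays are nonnegative measurable
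functions of $t$, and they may depend on the solution. We require that, along the
solution,
\begin{equation}\label{delays}
\sigma_i(t)\le\bar\sigma_i\le h,\qquad
\max\{\tau_{ij}(t),\theta_{ij}(t)\}\le h+\min\{\lambda t,\ \Lambda|x_i(t)-x_j(t)|\}
\end{equation}
for some constants $\bar\sigma_i$, $\lambda\in[0,1)$ and $\Lambda\ge0$. Bounded
delays of any size are admissible. Solutions are continuous on $[-h,\infty)$,
locally absolutely continuous on $[0,\infty)$, and satisfy \eqref{model} almost
everywhere. For constant delays they exist by Peano's theorem and linear growth.
Uniqueness is never used.

System \eqref{PRmodel} is the case $\theta_{ij}=\tau_{ij}=\tau$, $\sigma_i=0$. The
choice $\theta_{ij}=\sigma_i$, in which an agent reads its own position and
velocity at the same instant, is the one made in \cite{CHP}. Under \eqref{tail} and
\eqref{delays} we prove the following, for every hierarchy and every dimension.
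\begin{itemize}
\item All solutions flock exponentially if $K_i\bar\sigma_i<3/2$ for every $i$
(Theorem \ref{main}). This contains the main theorem of \cite{PR}. The constant
$3/2$ cannot be increased, even for two agents, constant delays and the weights of
\eqref{PRmodel} (Theorem \ref{sharp32}).
\item For constant delays with $\theta_{ij}=\sigma_i$, all solutions flock
exponentially if and only if $K_i\sigma_i<\pi/2$ for every $i$. Here \eqref{tail}
is necessary too (Theorems \ref{main} and \ref{iff}).
\end{itemize}
It is remarked in \cite{PR} that a realistic transmission delay depends on the
distance. Without reaction delay, our theorem covers the finite signal speed model
of \cite{H2} on any hierarchy, for all subluminal data (Corollary \ref{light}).
For the all-to-all version of that model see \cite{HRC}.

Both constants are classical for $\dot u(t)=-a(t)u(t-\sigma)$. The first is the
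stability bound for variable $a$, going back to Myshkis (see \cite{Yorke,Yon}).
The second is the bound for constant $a$, familiar from linear car-following theory
\cite{HMPR}. The main point of the paper is that $\pi/2$ remains valid for large
solutions of the nonlinear system, although its coefficients vary and variable
coefficients can destroy stability beyond $3/2$. To prove this we show that, below
$\pi/2$, any limiting motion of an agent relative to its leaders is rectilinear.
This step uses the positivity of the exterior square of a negative feedback delay
equation, found by Mallet-Paret and Nussbaum \cite{MN}. On a line the equation has
a first integral, and a frequency-domain argument of Popov--Yakubovich type
(see \cite{Popov}) excludes persistent oscillations. The induction along the
hierarchy is that of \cite{Shen,PR}.

Section \ref{prel} collects results on the equation of a single follower.
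Section \ref{flock} contains the flocking theorem, and Section \ref{opt} the
optimality of the two thresholds. Section \ref{free} deals with a free-will leader.

\section{Preliminary results}\label{prel}

The velocity of an agent relative to agent $1$ will solve an equation of the form
\begin{equation}\label{lin}
\dot u(t)=-a(t)\,u(t-\sigma(t))+g(t),\qquad t>0.
\end{equation}
Here $u$ and $g$ take values in $\RR^d$, while $a$ and $\sigma$ are measurable with
$0\le a\le K$ and $0\le\sigma\le\bar\sigma$, where $K,\bar\sigma>0$. We write
\[
A(t)=\int_0^ta(r)\,dr,\qquad \|u\|_t=\sup_{t-\bar\sigma\le r\le t}|u(r)|.
\]
For $g=0$, Gronwall's lemma gives
\begin{equation}\label{gron}
\|u\|_t\le e^{A(t)-A(s)}\|u\|_s,\qquad t\ge s.
\end{equation}
When $\sigma>0$ is constant we take $\bar\sigma=\sigma$. In proofs we then rescale
time so that $\sigma=1$, which multiplies all communication rates by $\sigma$.

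\begin{Definition}
Equation \eqref{lin} is \emph{damped} if there are $C,c>0$ such that, for every
$s\ge0$, every solution of the homogeneous equation on $[s,\infty)$ with bounded
Borel datum on $[s-\bar\sigma,s]$ satisfies
\begin{equation}\label{damp}
\|u\|_t\le Ce^{-c(A(t)-A(s))}\|u\|_s,\qquad t\ge s.
\end{equation}
\end{Definition}

The next proposition takes the place of the Lyapunov functionals of \cite{HL,PR}.

\begin{Proposition}\label{one}
Assume \eqref{tail}. Let \eqref{lin} be damped, let $g\in L^1(0,\infty)$, and let
$u$ be a solution such that, for some $C_0>0$,
\begin{equation}\label{lower}
a(t)\ge\psi\big(C_0(1+\ell(t))\big),\qquad\text{where }\ \ell(t)=\int_0^t|u(r)|\,dr.
\end{equation}
Then there are $C',b>0$ such that
\begin{equation}\label{conv}
|u(t)|\le C'e^{-bt}+C'\int_0^te^{-b(t-s)}|g(s)|\,ds,\qquad t\ge0.
\end{equation}
\end{Proposition}

\begin{proof}
Estimate \eqref{damp} applies to the fundamental solution, whose datum is $1$ at
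time $s$ and $0$ before. By variation of constants,
\begin{equation}\label{voc}
|u(t)|\le Ce^{-cA(t)}\|u\|_0+C\int_0^te^{-c(A(t)-A(s))}|g(s)|\,ds.
\end{equation}
Multiply by $a(t)$ and integrate. Since
$\int_s^\infty a(t)e^{-c(A(t)-A(s))}dt\le1/c$, we get from \eqref{lower}, for every $T$,
\[
\int_0^{\ell(T)}\psi(C_0(1+r))\,dr\le\int_0^Ta(t)|u(t)|\,dt
\le\frac Cc\big(\|u\|_0+\|g\|_{L^1}\big).
\]
By \eqref{tail}, $\ell$ is bounded. Hence $a\ge a_*$ for some $a_*>0$, and
\eqref{voc} gives \eqref{conv} with $b=ca_*$.
\end{proof}

We now give two criteria for damping. The first is a quantitative form of the
classical $3/2$ theorem \cite{Yorke,Yon}, proved by the usual argument.

\begin{Proposition}\label{three}
If $K\bar\sigma<3/2$, then \eqref{lin} is damped, with constants depending only on
$K\bar\sigma$.
\end{Proposition}

\begin{proof}
Projecting on unit vectors, it suffices to consider a scalar solution $u$ of the
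homogeneous equation on $[s,\infty)$. Put $q=\max\{1,K\bar\sigma\}$ and
$\gamma=q-\frac12\in[\frac12,1)$. Let $T\ge s+2\bar\sigma$ and suppose that $|u|\le M$ on
$[T-3\bar\sigma,T]$, with $M>0$. We claim that
\begin{equation}\label{claim}
|u(t)|\le M\ \text{ if }t\ge T,\qquad |u(t)|\le\gamma M\ \text{ if }A(t)\ge A(T)+3.
\end{equation}

Let $t_0$ be the first zero of $u$ in $[T-\bar\sigma,\infty)$, or $t_0=\infty$ if
there is none. For $T\le t<t_0$ the numbers $u(t)$ and $u(t-\sigma(t))$ have the same
sign, so $|u|$ is non-increasing there. It follows that $\frac d{dt}|u|\le-a|u|$ on
$(T+\bar\sigma,t_0)$. As $A(T+\bar\sigma)-A(T)<3/2$ and $e^{-3/2}<\gamma$, this
proves \eqref{claim} for $t<t_0$.

Next we show that $|u|\le\gamma M$ on $[t_0,\infty)$. Otherwise there is $t_2>t_0$
with $|u(t_2)|>\gamma M$ and $|u|\le M$ on $[T-3\bar\sigma,t_2]$. Let $t_1\ge t_0$ be
the last zero before $t_2$. We may assume $u>0$ on $(t_1,t_2]$. On
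$[t_1-\bar\sigma,t_1]$ we have $|\dot u|\le KM$, and so
$|u(r)|\le M\min\{1,K(t_1-r)\}$. For $t\in(t_1,t_2)$, the derivative $\dot u(t)$ can be
positive only if $t-\sigma(t)<t_1$. Therefore
$\dot u(t)\le KM\min\{1,K(t_1+\bar\sigma-t)_+\}$, and
\[
u(t_2)\le M\int_0^q\min\{1,r\}\,dr=\gamma M.
\]
This contradiction proves \eqref{claim}.

On an interval of length $3\bar\sigma$ the function $A$ increases by less than $9/2$.
So, if $A(T')=A(T)+8$, then $|u|\le\gamma M$ on $[T'-3\bar\sigma,T']$, and the claim can
be applied again. By \eqref{gron} we may start from $T=s+2\bar\sigma$ and
$M=e^3\|u\|_s$. We obtain $\|u\|_t\le e^3\|u\|_s$ for all $t\ge s$, and
$\|u\|_t\le e^3\gamma^k\|u\|_s$ whenever $A(t)-A(s)\ge3+8k$. This gives \eqref{damp}.
\end{proof}

For the second criterion we use a standard fact \cite{HVL}. If $0<\alpha<\pi/2$, all
roots of $\zeta+\alpha e^{-\zeta}=0$ have negative real part, and there are
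$C_\alpha,c_\alpha>0$ such that
\begin{equation}\label{frozen}
\dot u(t)=-\alpha u(t-1)\ \text{ for }t>s\quad\Longrightarrow\quad
\|u\|_t\le C_\alpha e^{-c_\alpha(t-s)}\|u\|_s .
\end{equation}

\begin{Proposition}\label{slow}
Let $\sigma>0$ be constant with $K\sigma<\pi/2$, and assume that
\begin{equation}\label{sv}
\lim_{t\to\infty}\ \sup_{|r|\le L}|a(t+r)-a(t)|=0\qquad\text{for every }L>0.
\end{equation}
Then \eqref{lin} is damped.
\end{Proposition}

\begin{proof}
Let $\sigma=1$ and $g=0$. By Proposition \ref{three} we may assume $K\ge3/2$. By
variation of constants and Gronwall's lemma, an estimate of the form \eqref{frozen}
persists under uniformly small time-dependent perturbations of $\alpha$. Since
$[1,K]$ is compact, there are thus $\varepsilon\in(0,\frac15)$ and $C_1,c_1>0$ such that
$\|u\|_t\le C_1e^{-c_1(t-s)}\|u\|_s$ whenever
\begin{equation}\label{near}
|a-\alpha|\le\varepsilon\ \text{ on }[s,t]\quad\text{for some }\alpha\in[1,K].
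\end{equation}
Note that $t-s\ge(A(t)-A(s))/K$. Using also Proposition \ref{three}, we can fix $L>0$
with the following property: if $A(t)-A(s)=L$, and either \eqref{near} holds or
$a\le7/5$ on $[s,t]$, then $\|u\|_t\le\frac12\|u\|_s$.

If $s$ is large and $A(t)-A(s)=L$, one of these alternatives holds. Indeed, suppose
that $a(t_*)>7/5$ for some $t_*\in[s,t]$. By \eqref{sv}, $|a-a(t_*)|\le\varepsilon$ on
$[t_*-L,t_*+L]$. In particular $a>1$ on this interval, which must therefore contain
$[s,t]$. So \eqref{near} holds.

We obtain \eqref{damp} by iteration, using \eqref{gron} on a bounded initial time
interval and on the last, incomplete step.
\end{proof}

It remains to show that \eqref{sv} holds automatically when $a$ is determined by the
position at time $t-\sigma$. In the next two propositions $\Phi$ is a function such that
\begin{equation}\label{Phi}
\begin{gathered}
\Phi:\RR^d\to(0,K]\text{ is continuous and has a limit }\Phi_\infty\ge0\text{ at infinity,}\\
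\text{and its integral along every half-line is infinite.}
\end{gathered}
\end{equation}

\begin{Proposition}\label{liou}
Assume \eqref{Phi}, and let $\sigma>0$ be constant with $K\sigma<\pi/2$. Let
$\xi\in C^2(\RR;\RR^d)$ have bounded derivative $u=\dot\xi$ and satisfy
\begin{equation}\label{limit}
\dot u(t)=-\Phi(\xi(t-\sigma))\,u(t-\sigma),\qquad t\in\RR.
\end{equation}
Then $u\equiv0$.
\end{Proposition}

\begin{proof}
Let $\sigma=1$ and $a(t)=\Phi(\xi(t-1))$.

\emph{Step 1: the motion is rectilinear.} Let $y_1,y_2$ be two components of $u$, and set
\[
W(t,s)=y_1(t)y_2(s)-y_2(t)y_1(s).
\]
Then $W(s,s)=0$ and $\partial_tW(t,s)=-a(t)W(t-1,s)=a(t)W(s,t-1)$. Hence
\begin{equation}\label{wedge}
W(t,s)=\int_s^ta(r)\,W(s,r-1)\,dr.
\end{equation}
Since $u$ and $\dot u$ are bounded, $|W(t,s)|\le C|t-s|$, and so
\[
S=\sup_{0<t-s\le1}\frac{|W(t,s)|}{\sin\big(\frac\pi2(t-s)\big)}<\infty.
\]
If $s<r<t\le s+1$, then $0<s-(r-1)<1$, and therefore
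$|W(s,r-1)|\le S\cos(\frac\pi2(r-s))$. Inserting this in \eqref{wedge} gives
\[
|W(t,s)|\le\frac{2K}\pi\,S\,\sin\Big(\frac\pi2(t-s)\Big).
\]
As $2K/\pi<1$, it follows that $S=0$. This holds for every pair of components. Thus,
for each $T$, the values of $u$ on $[T-1,T]$ span a space of dimension at most one.
By \eqref{limit} and the method of steps, $u(t)$ stays in this space for $t\ge T$.
Since $T$ is arbitrary, any two values of $u$ are parallel. So
$\xi(t)=\xi(0)+z(t)e$ for a unit vector $e$ and a scalar function $z$.

\emph{Step 2: a first integral.} Put $y=\dot z$ and $\varphi(r)=\Phi(\xi(0)+re)$. Then
\begin{equation}\label{first}
\dot y(t+1)=-\varphi(z(t))\,y(t),\qquad\text{and hence}\qquad y(t+1)=-F(z(t))
\end{equation}
for a suitable primitive $F$ of $\varphi$. By \eqref{Phi}, $F$ is an increasing
bijection of $\RR$. Since $y$ is bounded, so is $z$. Let $G'=F$. From \eqref{first}
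and $0<\varphi\le K$,
\[
y(t)\dot y(t+1)\le-\frac1K\,\dot y(t+1)^2,\qquad y(t)y(t+1)=-\frac d{dt}G(z(t)).
\]
For a real function $p$ define
\[
Q[p](t)=\frac2\pi\,\dot p(t+1)^2+p(t)\dot p(t+1)+p(t)p(t+1).
\]
With $\delta=\frac1K-\frac2\pi>0$, we have shown that
\begin{equation}\label{Qy}
Q[y](t)\le-\delta\,\dot y(t+1)^2-\frac d{dt}G(z(t)).
\end{equation}

\emph{Step 3: a frequency inequality.} For $p\in H^1(\RR)$, Plancherel's theorem gives
\[
\int_\RR Q[p]\,dt=\frac1{2\pi}\int_\RR m(\omega)|\hat p(\omega)|^2\,d\omega,\qquad
m(\omega)=\frac2\pi\omega^2-\omega\sin\omega+\cos\omega.
\]
The function $m$ is even, and for $\omega=\frac\pi2+s\ge0$,
\[
m(\omega)=\omega(1-\cos s)+\frac2\pi s^2+(s-\sin s).
\]
If $s\ge0$, all three terms are nonnegative. If $-\frac\pi2\le s\le0$, then
$|s-\sin s|\le|s|^3/6\le\frac\pi{12}s^2\le\frac2\pi s^2$. So $m\ge0$, and
\begin{equation}\label{Qpos}
\int_\RR Q[p]\,dt\ge0\qquad\text{for all }p\in H^1(\RR).
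\end{equation}

\emph{Step 4: conclusion.} Let $\chi_n$ equal $1$ on $[-n,n+1]$, vanish outside
$[-n-1,n+2]$, and be affine in between. Then $Q[\chi_ny]$ coincides with $Q[y]$ on
$(-n,n)$, vanishes outside $[-n-2,n+2]$, and is bounded uniformly in $n$. By
\eqref{Qpos}, $\int_{-n}^nQ[y]\,dt$ is bounded below. As $G(z)$ is bounded,
\eqref{Qy} yields $\dot y\in L^2(\RR)$. As $\varphi(z)$ is bounded away from zero,
\eqref{first} then yields $y\in H^1(\RR)$. In particular $y(t)\to0$, and so
$z(t)\to F^{-1}(0)$, both as $t\to+\infty$ and as $t\to-\infty$. Integrating \eqref{Qy}
over $\RR$ and using \eqref{Qpos} with $p=y$, we find $0\le-\delta\int_\RR\dot y^2\,dt$.
Hence $y\equiv0$.
\end{proof}

\begin{Proposition}\label{auto}
Assume \eqref{Phi}, and let $\sigma>0$ be constant with $K\sigma<\pi/2$. Let $u$ solve
\eqref{lin} with $g\in L^1(0,\infty)$, let $\xi$ be a primitive of $u$ on $[0,\infty)$,
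and suppose that
\begin{equation}\label{asym}
a(t)-\Phi(\xi(t-\sigma))\to0\qquad\text{as }t\to\infty.
\end{equation}
Then \eqref{sv} holds, and consequently \eqref{lin} is damped.
\end{Proposition}

\begin{proof}
Let $\sigma=1$. We first prove that $u$ is bounded. Suppose not, and put
$\eta(t)=|u(t)|-\int_0^t|g|$. For large $n$ let $t_n$ be the first time at which
$\eta=n$. Then $t_n\to\infty$, $|u(t_n)|\ge n$, and $|u|\le n+\|g\|_{L^1}$ on $[0,t_n]$.
Set
\[
U_n(s)=\frac{u(t_n+s)}n,\qquad \Xi_n(s)=\frac{\xi(t_n+s)}n,\qquad -t_n\le s\le0.
\]
By \eqref{lin}, the $U_n$ are uniformly Lipschitz up to an error of size at most
$\|g\|_{L^1}/n$. Along a subsequence they converge locally uniformly on $(-\infty,0]$
to a continuous function $U$ with $|U|\le1=|U(0)|$.

Along a further subsequence, either $|\Xi_n(s)|\to\infty$ for all $s$, or
$\Xi_n\to\Xi$ with $\dot\Xi=U$. In the second case the points where $\Xi=0$ and
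$U\ne0$ are isolated, hence countable. So in both cases, for almost every $s$, we have
$U(s)=0$ or $|\xi(t_n+s)|\to\infty$. By \eqref{asym},
$a(t_n+s+1)U_n(s)\to\Phi_\infty U(s)$ almost everywhere. Dominated convergence in the
integrated form of \eqref{lin} gives
\[
\dot U(s)=-\Phi_\infty U(s-1),\qquad s<0.
\]
If $\Phi_\infty>0$, then \eqref{frozen}, with initial time tending to $-\infty$, gives
$U(0)=0$, a contradiction. If $\Phi_\infty=0$, then $U$ is a constant unit vector. Thus
$u(t)\cdot u(t-1)>0$ on $[t_n-1,t_n]$ for large $n$, and there $\frac d{dt}|u|\le|g|$.
This gives $\eta(t_n-1)\ge n$, contrary to the choice of $t_n$. So $u$ is bounded.

Now let $s_n\to\infty$ be any sequence. If $|\xi(s_n)|\to\infty$, then
$a(s_n+\cdot)\to\Phi_\infty$ locally uniformly, because $u$ is bounded. Otherwise, along
a subsequence, $(\xi,u)(s_n+\cdot)$ converges locally uniformly on $\RR$. By
\eqref{asym} and $g\in L^1$, the limit solves \eqref{limit}, and it has bounded
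velocity. By Proposition \ref{liou} it is stationary. In either case a subsequence of
$a(s_n+\cdot)$ converges locally uniformly to a constant. This proves \eqref{sv}, and
Proposition \ref{slow} applies.
\end{proof}

\section{The flocking result}\label{flock}

We can now state and prove the main theorem.

\begin{Theorem}\label{main}
Let $(x_i,v_i)$, $i=1,\dots,N$, be a solution of \eqref{model} for an HL-flock in
$\RR^d$. Assume \eqref{tail} and \eqref{delays}, and suppose that each agent $i\ge2$
satisfies one of the following conditions:
\begin{itemize}
\item[\rm(a)] $K_i\bar\sigma_i<3/2$;
\item[\rm(b)] $\sigma_i$ and $\tau_{ij}$ are constant and $\theta_{ij}=\sigma_i$ for all
$j\in\LL(i)$, and $K_i\sigma_i<\pi/2$.
\end{itemize}
Then there is $B>0$ such that
\[
V(t)=O(e^{-Bt}),\qquad \sup_{t\ge0}X(t)<\infty.
\]
\end{Theorem}

\begin{proof}
In case (a) we may assume $\bar\sigma_i>0$. In case (b) we may assume $\sigma_i>0$,
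since otherwise (a) applies. Agent $1$ has constant velocity $w=v_1(0)$ for $t\ge0$. Set
\[
u_i(t)=v_i(t)-w,\qquad \xi_i(t)=x_i(t)-tw,\qquad t\ge-h.
\]
We show by induction on $i$ that $u_i$ decays exponentially. This is clear for $i=1$.

Let $i\ge2$, and assume that $|u_j(t)|\le Ce^{-b_0t}$ for $j<i$ and $t\ge-h$, with
$b_0>0$. Then each $\xi_j$, $j<i$, is bounded and has a limit $\xi_j^\infty$. The
function $u=u_i$ solves \eqref{lin} with $K=K_i$, $\sigma=\sigma_i$ and
\[
a(t)=\sum_{j\in\LL(i)}a_{ij}(t),\qquad g(t)=\sum_{j\in\LL(i)}a_{ij}(t)\,u_j(t-\tau_{ij}).
\]
By \eqref{delays}, $t-\tau_{ij}\ge(1-\lambda)t-h$, so that
\begin{equation}\label{gdecay}
|g(t)|\le Ce^{-b_0(1-\lambda)t}.
\end{equation}
Moreover,
\begin{equation}\label{dist}
x_j(t-\tau_{ij})-x_i(t-\theta_{ij})
=\xi_j(t-\tau_{ij})-\xi_i(t-\theta_{ij})+(\theta_{ij}-\tau_{ij})w.
\end{equation}
With $\ell(t)=\int_0^t|u_i|$ we have $|\xi_i(s)|\le C+\ell(t)$ for $-h\le s\le t$. In
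particular $|x_i(t)-x_j(t)|\le C+\ell(t)$ for $j<i$. By \eqref{delays}, the delays
$\tau_{ij}(t)$ and $\theta_{ij}(t)$ are at most $C(1+\ell(t))$. So the vector
\eqref{dist} has length at most $C_0(1+\ell(t))$ for some $C_0$. Since
$\LL(i)\ne\varnothing$ and $\psi$ is non-increasing, \eqref{lower} holds.

We check that \eqref{lin} is damped. In case (a) this is Proposition \ref{three}. In
case (b) put
\[
\Phi(y)=\sum_{j\in\LL(i)}\psi(|y-p_j|),\qquad p_j=\xi_j^\infty+(\sigma_i-\tau_{ij})w.
\]
This function satisfies \eqref{Phi}, by \eqref{tail} and the monotonicity of $\psi$.
Since $\psi$ is uniformly continuous, \eqref{dist} gives
$a(t)-\Phi(\xi_i(t-\sigma_i))\to0$. So Proposition \ref{auto} applies.

In both cases Proposition \ref{one} gives \eqref{conv}, and by \eqref{gdecay} the
function $u_i$ decays exponentially. This completes the induction and proves the
estimate on $V$. Finally, $X(t)\le X(0)+\int_0^tV(s)\,ds$.
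\end{proof}

\begin{Remark}
If all agents satisfy (a), no compactness argument is used, and $B$ depends only on the
parameters of the system and on a bound for the initial data. Taking $\sigma_i=0$ and
$\theta_{ij}=\tau_{ij}=\tau$, we recover the main theorem of \cite{PR}.
\end{Remark}

\begin{Corollary}\label{light}
Assume \eqref{tail}. Consider \eqref{model} for an HL-flock with
$\sigma_i=\theta_{ij}=0$ and with signals travelling at speed $\mathfrak c$, that is,
\[
\mathfrak c\,\tau_{ij}(t)=|x_j(t-\tau_{ij}(t))-x_i(t)|.
\]
Let the data be continuous on $(-\infty,0]$, with $\dot x_i=v_i$ and
$|v_i|\le\mathfrak s<\mathfrak c$. Then every solution flocks exponentially.
\end{Corollary}

\begin{proof}
By variation of constants, $v_i(t)$ is an average of $v_i(0)$ and of past velocities of
the leaders of $i$. By induction on $i$, $|v_i|\le\mathfrak s$ at all times. Hence
\[
\mathfrak c\,\tau_{ij}\le|x_i(t)-x_j(t)|+\mathfrak s\,\tau_{ij},\qquad
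\mathfrak c\,\tau_{ij}\le X(0)+\mathfrak s\,|t-\tau_{ij}|+\mathfrak s\,t.
\]
Treating the cases $\tau_{ij}\le t$ and $\tau_{ij}>t$ separately in the second
inequality, we obtain \eqref{delays} with
\[
\Lambda=\frac1{\mathfrak c-\mathfrak s},\qquad h=1+\frac{X(0)}{\mathfrak c-\mathfrak s},\qquad
\lambda=\frac{2\mathfrak s}{\mathfrak c+\mathfrak s}<1.
\]
Every agent satisfies (a), so Theorem \ref{main} applies.
\end{proof}

\section{Optimality of the thresholds}\label{opt}

The threshold in (b) is exact for each individual hierarchy and potential.

\begin{Theorem}\label{iff}
Fix an HL-flock, a dimension $d$, a potential $\psi$, and constant delays in $[0,h]$
with $\theta_{ij}=\sigma_i$. All solutions of \eqref{model} flock exponentially if and
only if
\[
\int_0^\infty\psi(r)\,dr=+\infty\qquad\text{and}\qquad \max_{i\ge2}K_i\sigma_i<\frac\pi2.
\]
If the integral is finite, or if $K_i\sigma_i>\pi/2$ for some $i$, there is a solution
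with $V(t)\not\to0$.
\end{Theorem}

\begin{proof}
Sufficiency is contained in Theorem \ref{main}. For necessity, fix $i\ge2$ and put agents
$1,\dots,i-1$ at rest at the origin. Let $z$ solve
\begin{equation}\label{scalar}
\dot z(t)=c-F(z(t-\sigma_i)),\quad t>0,\qquad F(r)=\#\LL(i)\int_0^r\psi(|\rho|)\,d\rho,
\end{equation}
with $z=1$ on $[-\sigma_i,0]$, where $c$ is a constant. Differentiation shows that, for
a unit vector $e$, the path $x_i(t)=z(t+2h)e$ with $v_i=\dot x_i$ solves the equation of
agent $i$. Complete it to a solution of \eqref{model} with arbitrary data for the
remaining agents. Then $V(t)\ge|\dot z(t+2h)|$.

If $\psi$ is integrable, take $c>\sup F$. Then $\dot z$ is bounded away from zero.

Suppose now that $K_i\sigma_i\ge\pi/2$. Take $c=0$ and rescale so that $\sigma_i=1$ and
$K:=F'(0)\ge\pi/2$. As $\omega$ runs through $[\frac\pi2,\pi)$, the quantity
$\omega e^{-\omega\cot\omega}/\sin\omega$ increases from $\frac\pi2$ to $\infty$. Choose
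$\omega$ so that it equals $K$, and put $\mu=-\omega\cot\omega$ and
$\zeta=\mu+\mathrm i\omega$. Then
\[
\zeta+Ke^{-\zeta}=0,\qquad Ke^{-\mu}\sin\omega=\omega,\qquad \mu\ge0,
\]
with $\mu>0$ if $K>\pi/2$. Both remaining assertions follow if we rule out that
\begin{equation}\label{absurd}
e^{\nu t}\dot z(t)\to0\quad\text{for some }\nu\ge0\text{ with }\mu+\nu>0.
\end{equation}

Assume \eqref{absurd}. Since $F$ is odd and strictly increasing, with $F'(0)=K$, we have
$e^{\nu t}z(t)\to0$, and
\[
\dot z(t)=-b(t)z(t-1),\qquad\text{where }\ 0<b(t)\le K,\quad b(t)\to K.
\]
For large $T$, the function $z$ has a zero in $[T,T+3]$. Indeed, if for instance $z>0$
there, then $z$ decreases on $[T+1,T+3]$, and $b>1$ gives $z(T+3)<z(T+2)-z(T+2)=0$.

Let $t_1$ be the first zero of $z$. If $z(t_k)=0$ and $z\ne0$ on $[t_k-1,t_k)$, then
$|z|$ increases strictly on $[t_k,t_k+1]$ and afterwards decreases until the next zero
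$t_{k+1}>t_k+1$. By induction this describes all the zeros. Thus
$M_k=|z(t_k+1)|>0$ is the maximum of $|z|$ on $[t_k,t_{k+1}]$, and $t_{k+1}-t_k\le3$
for large $k$.

Consider the usual projection on the mode $\zeta$,
\[
Z(t)=z(t)-K\int_0^1e^{-\zeta\rho}z(t-1+\rho)\,d\rho,\qquad\text{for which}\qquad
\dot Z=\zeta Z+(K-b(t))\,z(t-1).
\]
On $[t_k,t_k+1]$ the function $z$ has one sign and $|z|$ increases. Also
$\sin(\omega\rho)\ge\rho\sin\omega$ for $0\le\rho\le1$. Hence
\[
|\operatorname{Im}Z(t_k+1)|\ge\omega\int_0^1\rho\,|z(t_k+\rho)|\,d\rho
\ge\frac\omega2\int_0^1|z(t_k+\rho)|\,d\rho,
\]
and the definition of $Z$ gives
\begin{equation}\label{Zlow}
M_k\le(1+2K/\omega)\,|Z(t_k+1)|.
\end{equation}
On the other hand $e^{-\zeta t}Z(t)\to0$. Integrating the equation for $Z$ from $t_k+1$
to $\infty$, we get
\[
|Z(t_k+1)|\le\varepsilon_k\int_0^\infty e^{-\mu r}|z(t_k+r)|\,dr,\qquad
\varepsilon_k=\sup_{t\ge t_k}(K-b(t))\to0.
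\]
Since $e^{\nu t_k}M_k\to0$, there are arbitrarily large $k$ such that
$e^{\nu t_l}M_l\le e^{\nu t_k}M_k$ for all $l\ge k$. For these $k$ we have
$|z(t_k+r)|\le M_ke^{-\nu(r-3)}$ for $r\ge0$. So
$|Z(t_k+1)|\le\varepsilon_ke^{3\nu}M_k/(\mu+\nu)$, which contradicts \eqref{Zlow}.
\end{proof}

With the weights of \eqref{PRmodel}, an agent reads its own position and velocity at
different times. This mismatch can sustain an oscillation below $\pi/2$.

\begin{Theorem}\label{sharp32}
For every $\delta>0$ there are $\tau\in(1,2)$ and a non-increasing Lipschitz potential
with $\inf\psi>0$ and $\psi(0)<\frac32+\delta$ for which the following holds. System
\eqref{model} with $N=2$, $\sigma_2=1$ and $\tau_{21}=\theta_{21}=\tau$ has a solution in
which agent $1$ is at rest and agent $2$ performs a non-constant periodic motion on a line.
\end{Theorem}

\begin{proof}
We need a non-constant periodic solution of
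\begin{equation}\label{per}
\ddot z(t)=-\psi(|z(t-\tau)|)\,\dot z(t-1).
\end{equation}
We start from the classical extremal example for the $3/2$ theorem, and then make its
coefficient a function of the position. Let $P=8/3$, and let $Y$ be the Banach space of
$C^1$ functions on $\RR$ with $z(t+P)=-z(t)$.

\emph{Step 1: the linear problem.} For $a\in L^1(0,P)$ and $\phi\in C[-1,0]$, solve
$\dot u(t)=-a(t)u(t-1)$ on $[0,P]$ with datum $\phi$, and put
$M_a\phi=u(P+\cdot)\in C[-1,0]$. By the method of steps, $M_a\phi$ is a smooth function
of $(a,\phi)$. Let $b_0$ be the indicator function of $[0,5/3]$. For $a=kb_0$, $k\in\RR$,
every $M_a\phi$ is a constant function. For $\phi=1$ the solution is
\begin{equation}\label{explicit}
u(t)=1-kt+\tfrac12k^2(t-1)_+^2,\qquad 0\le t\le5/3.
\end{equation}
So $M_{kb_0}1=1-\frac53k+\frac29k^2$. At $k=3/2$ this has value $-1$ and derivative $-1$.

The map $(\phi,k,b)\mapsto(M_{kb}\phi+\phi,\ \phi(0)-1)$ therefore vanishes at
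$(1,\frac32,b_0)$. Its derivative with respect to $(\phi,k)$ at this point is
\[
(\eta,\kappa)\mapsto\big(M_{3b_0/2}\,\eta+\eta-\kappa,\ \eta(0)\big).
\]
This is a finite rank perturbation of the identity of $C[-1,0]\times\RR$. For an element
of its kernel, $\eta$ is constant and $\eta(0)=0$, so $\eta=0$ and $\kappa=0$. It is thus
invertible. By the implicit function theorem, for $b$ near $b_0$ in $L^1(0,P)$ there are
$k_b$ and $\phi_b$, continuous in $b$, with $M_{k_bb}\phi_b=-\phi_b$, $\phi_b(0)=1$,
$k_{b_0}=3/2$ and $\phi_{b_0}=1$.

Extend $b$ with period $P$, extend the corresponding solution by $u_b(t+P)=-u_b(t)$, and
set $z_b(t)=\frac12\int_{t-P}^tu_b(r)\,dr$. Then $z_b\in Y$ depends continuously on $b$,
$\dot z_b=u_b$, and
\begin{equation}\label{zb}
\ddot z_b(t)=-k_b\,b(t)\,\dot z_b(t-1)\ \text{ a.e. on }\RR,\qquad \dot z_b(0)=1.
\end{equation}

\emph{Step 2: level sets.} Write $z_0=z_{b_0}$. By \eqref{explicit}, $\dot z_0>0$ on
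$(\frac23-P,\frac23)$ and $\dot z_0<0$ on $(\frac23,\frac23+P)$. So, for
$0<R<z_0(\frac23)$, the set $\{|z_0|>R\}$ is the $P$-periodic repetition of an open
interval containing $\frac23$. As $R$ increases, the length of this interval decreases
continuously from $P$ to $0$. For a suitable $R$ it is therefore of the form
$(\alpha_0,\alpha_0+1)$, where $\alpha_0\in(-\frac13,\frac23)$ and
$\dot z_0(\alpha_0)>0>\dot z_0(\alpha_0+1)$.

These crossings are transversal, and $\alpha_0$ is a simple zero of
$\alpha\mapsto z_0(\alpha)-z_0(\alpha+1)$. Hence on a small closed ball
$\mathcal B\subset Y$ centred at $z_0$ there are continuous functions
$\alpha[z]\in(-\frac13,\frac23)$ and $R[z]>0$ such that
\[
\{|z|>R[z]\}=(\alpha[z],\alpha[z]+1)+P\mathbb Z.
\]
Moreover, the set $\{R[z]<|z|<(1+\varepsilon)R[z]\}$ has measure $O(\varepsilon)$ per
period, uniformly in $z\in\mathcal B$.

\emph{Step 3: a fixed point.} For $0<\varepsilon<1$, let $\chi_\varepsilon$ equal $1$ on
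$[0,1]$, equal $\varepsilon$ on $[1+\varepsilon,\infty)$, and be affine in between. For
$z\in\mathcal B$ put
\[
\tau[z]=\tfrac53-\alpha[z]\in(1,2),\qquad
b[z](t)=\chi_\varepsilon\Big(\frac{|z(t-\tau[z])|}{R[z]}\Big).
\]
The function $b[z]$ is $P$-periodic. By Step 2 it equals $1$ on $[0,\frac53]$, and it
equals $\varepsilon$ on $(\frac53,P)$ outside a set of measure $O(\varepsilon)$. Thus
$\|b[z]-b_0\|_{L^1(0,P)}=O(\varepsilon)$ uniformly on $\mathcal B$. For small
$\varepsilon$, the continuous map $z\mapsto z_{b[z]}$ therefore sends $\mathcal B$ into
itself. By \eqref{zb} its image is bounded in $C^2$, hence relatively compact in $Y$.
Schauder's theorem gives a fixed point $z$. It has period $2P$, it is not constant, and
it solves \eqref{per} with
\[
\tau=\tau[z],\qquad \psi(r)=k_{b[z]}\,\chi_\varepsilon(r/R[z]).
\]
Finally, $\psi(0)=k_{b[z]}\to3/2$ as $\varepsilon\to0$.
\end{proof}

\begin{Remark}
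Theorem \ref{sharp32} shows that $3/2$ is the best constant in (a) that is valid for all
potentials and transmission delays. It also shows that the requirement
$\theta_{ij}=\sigma_i$ cannot be dropped from (b). We make no assertion about the case of
equality in (a), nor about non-exponential convergence when $\max_iK_i\sigma_i=\pi/2$.
\end{Remark}

\section{Flocking under a free-will leader}\label{free}

Suppose now that agent $1$ accelerates according to
\begin{equation}\label{fw}
\dot x_1(t)=v_1(t),\qquad \dot v_1(t)=f(t),\qquad f\in L^1(0,\infty;\RR^d),
\end{equation}
while the agents $i\ge2$ follow \eqref{model}.

\begin{Theorem}\label{freewill}
Consider a solution of this system for an HL-flock. Assume \eqref{tail}, that all delays
are bounded by $h$, and that each agent $i\ge2$ satisfies {\rm(a)} or {\rm(b)} of
Theorem \ref{main}. Then there are $C,B>0$ such that
\[
V(t)\le Ce^{-Bt}+C\int_0^te^{-B(t-s)}|f(s)|\,ds,\qquad t\ge0.
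\]
In particular the solution converges to consensus. If $|f(t)|=O((1+t)^{-\mu})$ with
$\mu>1$, then $V(t)=O((1+t)^{-\mu})$.
\end{Theorem}

\begin{proof}
For $B>0$ let $E_B(t)=e^{-Bt}+\int_0^te^{-B(t-s)}|f(s)|\,ds$. This function is
integrable, tends to zero, and is non-increasing in $B$. It also satisfies
\begin{equation}\label{E}
E_B(s)\le e^{B(t-s)}E_B(t),\qquad 0\le s\le t.
\end{equation}
Set $u_i=v_i-v_1$ and $\xi_i=x_i-x_1$. We prove by induction that $|u_i|\le CE_B$ on
$[0,\infty)$ for some $C,B>0$. This is trivial for $i=1$.

Assume it for all $j<i$. Then each $\xi_j$, $j<i$, converges. The function $u_i$ solves
\eqref{lin} with $a=\sum_{j\in\LL(i)}a_{ij}$ and
\[
g(t)=\sum_{j\in\LL(i)}a_{ij}(t)\big[u_j(t-\tau_{ij})+v_1(t-\tau_{ij})-v_1(t-\sigma_i)\big]-f(t).
\]
The brackets are bounded for $t\le h$. For $t\ge h$ we use \eqref{E} and
$\int_{t-h}^t|f|\le e^{Bh}E_B(t)$. Altogether $|g|\le CE_B+|f|$, so $g\in L^1$.

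Identity \eqref{dist} holds with its last term replaced by
$x_1(t-\tau_{ij})-x_1(t-\theta_{ij})$. This term is bounded, and in case (b) it tends to
$(\sigma_i-\tau_{ij})w$, where $w=\lim_{t\to\infty}v_1(t)$. Exactly as in the proof of
Theorem \ref{main}, it follows that \eqref{lower} holds and that \eqref{lin} is damped.
Proposition \ref{one} gives \eqref{conv} for $u_i$, with some $b>0$. Decrease $B$ so that
$B<b$. By \eqref{E},
\[
\int_0^te^{-b(t-s)}E_B(s)\,ds\le\frac{E_B(t)}{b-B},
\]
and so $|u_i|\le CE_B$. This completes the induction.

Thus $V\le CE_B$ is integrable and tends to zero, which gives convergence to consensus.
The last assertion follows by splitting the integral in $E_B$ at $t/2$.
\end{proof}

\begin{Remark}
For \eqref{PRmodel}, the free-will theorem of \cite{PR}, which extends that of Shen
\cite{Shen}, assumes $|f(t)|=O((1+t)^{-\mu})$ with $\mu>\Gamma-1$, where $\Gamma$ is the
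depth of the flock. It yields $V(t)=O((1+t)^{-(\mu-\Gamma+1)})$. In Theorem
\ref{freewill}, neither the hypothesis on $f$ nor the algebraic decay exponent depends
on the depth.
\end{Remark}

\end{document}
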